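\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{known}{Theorem A}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\def\R{\mathbb R}
\def\allone{\mathbf 1}
\def\pstar{\mathcal P^*}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\tr}{tr}

\title{In Finite Dimensions, the Perron-Frobenius Theorem for Strongly Aperiodic Chains Extends Only to Simplicial Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parasnis, Franceschetti and Touri characterized the strongly aperiodic stochastic chains that have a uniformly positive absolute probability sequence. Their condition, approximate reciprocity, depends only on the sums of the matrices over time intervals, up to a bounded error. We determine how far this extends to the Krein-Rutman setting, in which the matrices preserve a finite-dimensional proper cone and fix an interior point. We show that a necessary and sufficient condition of this kind exists if and only if the cone is simplicial, that is, a linear image of the non-negative orthant. The accompanying uniqueness and convergence theorems also fail on every other such cone. For strongly aperiodic chains of quantum channels, with reciprocity measured across orthogonal projections, we prove that instantaneous reciprocity still guarantees uniform positivity, whereas approximate reciprocity is neither sufficient nor necessary.
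\end{abstract}

\section{Introduction}

The Perron-Frobenius theorem is usually stated for non-negative matrices, but the orthant plays no special role in it. If a matrix maps a proper cone into itself and leaves no non-trivial face invariant, then it has exactly one eigenvector in the cone up to scaling, and this eigenvector is an interior point. This is the finite-dimensional form of the theory of Krein and Rutman~\cite{KR,BP}. It covers Markov chains, quantum channels, and positive systems on polyhedral and Lorentz cones.

Parasnis, Franceschetti and Touri~\cite{PFT} obtained a time-varying Perron-Frobenius theorem for row-stochastic matrices whose diagonal entries are bounded away from zero. The Perron vector is replaced by an absolute probability sequence. Such a sequence can be chosen uniformly positive exactly when the chain is \emph{approximately reciprocal}, and it is then unique exactly when the \emph{infinite flow graph} is connected. Thus two questions about infinite \emph{products} of matrices are decided by their \emph{sums}, and even these need only be known up to a bounded error. The authors propose the connection with the Krein-Rutman theorem as a topic for further research.

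We identify the finite-dimensional cones on which such a theorem can hold. Approximate reciprocity can be transferred to a general cone in several ways, so refuting one transfer would prove little. We therefore treat at once all conditions that are insensitive to bounded changes in the interval sums, which we call \emph{flow conditions}. We obtain the following results, all for strongly aperiodic chains.
\begin{enumerate}
\item On every non-simplicial proper cone, we construct two chains that are rearrangements of each other and whose sums over all intervals differ by at most a prescribed $\varepsilon>0$. Each has a unique absolute probability sequence, but only one of these is uniformly positive (Theorem~\ref{thm:pos}). A second pair differs in uniqueness, and one of its members has divergent products despite having uniformly positive absolute probability sequences (Theorem~\ref{thm:uniq}).
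\item We deduce that the positivity theorem of~\cite{PFT}, its uniqueness theorem, and the convergence theorem of Touri and Nedi\'c~\cite{TN} each characterize simplicial cones (Theorem~\ref{thm:char}).
\item We carry both constructions over to continuous time (Theorem~\ref{thm:ct}).
\item For quantum channels, we show that reciprocity with zero slack implies uniform positivity, and that reciprocity with any positive slack does not (Theorems~\ref{thm:qpos} and~\ref{thm:qneg}).
\end{enumerate}

Section~\ref{sec:prelim} sets up chains on cones, Section~\ref{sec:main} contains the constructions, and Section~\ref{sec:app} treats quantum channels. Section~\ref{sec:conc} lists what remains open. The geometric fact behind the constructions is proved in the appendices.

\textit{Related Works:} The closest works are~\cite{PFT} and~\cite{TN}. The latter shows that instantaneous reciprocity and strong aperiodicity give uniform positivity and convergence. Continuous-time convergence theorems under instantaneous and non-instantaneous reciprocity appear in~\cite{HT} and~\cite{MH}. All four papers concern the orthant. On general cones, products are usually studied through contraction estimates. Examples are Birkhoff's theorem~\cite{Bir}, the ergodicity coefficient of Gaubert and Qu~\cite{GQ}, whose framework we use, and the nonstationary Ruelle-Perron-Frobenius theorem of~\cite{CH}. Products of quantum channels are studied in~\cite{SSR,Pat}. We know of no earlier work that determines the cones on which a reciprocity criterion exists.

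Two ideas in our proofs are borrowed. A quantum state can be dragged almost without loss by a slowly changing measurement; this form of the Zeno effect is due to Aharonov and Vardi~\cite{AV} (see also~\cite{LZW}). We prove that a version of it, confined to chords through the interior of the state space, is available on every non-simplicial cone. To find these chords, we extend the homothety argument showing that every point of a convex body lies on an affine diameter~\cite{Ham,Sol}. Theorem~\ref{thm:char} is similar in spirit to the characterization of simplicial cones by tensor products in~\cite{ALPP}, which we do not use.

\textbf{Terms and Notation:} A cone is \emph{proper} if it is closed, convex, pointed, and has non-empty interior. It is \emph{simplicial} if it is generated by a basis. For a convex set $X$, we write $\ri X$ for its relative interior, $\aff X$ for its affine hull, and $\lin X$ for the span of $X-X$. Backward products are written $A(k_1:k_0):=A(k_1-1)\cdots A(k_0)$, with $A(k:k):=I$.

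\section{Preliminaries}\label{sec:prelim}

Fix a proper cone $K\subset\R^n$ and an interior point $u$ of $K$, which takes the place of the all-ones vector $\allone$. Let $K^*$ be the dual cone. The set of \emph{states}
\[
\Delta:=\{\pi\in K^*:\pi^Tu=1\}
\]
is compact and convex, and it is a simplex if and only if $K$ is simplicial. In that case, a linear change of coordinates turns $(K,u)$ into $(\R^n_+,\allone)$.

We use the norm $\|x\|:=\max_{\pi\in\Delta}|\pi^Tx|$, its dual norm for states and their differences, and the induced norm for matrices. Positivity of a state is measured by
\[
\delta(\pi):=\min\{\pi^Tx: x\in K,\ \|x\|=1\}.
\]
The function $\delta$ is concave, positively homogeneous, $1$-Lipschitz, and non-negative on $K^*$. On $\Delta$, it is positive exactly on $\ri\Delta$. For the orthant, $\delta(\pi)=\min_i\pi_i$.

\begin{definition}[\textbf{Stochastic Chains on a Cone}]
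A matrix $A$ is \emph{stochastic} if $AK\subset K$ and $Au=u$, or equivalently if $A^T\Delta\subset\Delta$. It is \emph{$\gamma$-aperiodic} if in addition $(A-\gamma I)K\subset K$. A \emph{chain} is a sequence $\{A(k)\}_{k=0}^\infty$ of stochastic matrices. A chain is $\gamma$-aperiodic if all its terms are, and \emph{strongly aperiodic} if this holds for some $\gamma>0$.
\end{definition}

\begin{definition}[\textbf{Absolute Probability Sequences and Class $\pstar$}]
An \emph{absolute probability sequence} of a chain is a sequence of states with $\pi(k+1)^TA(k)=\pi(k)^T$ for all $k$. It is \emph{uniformly positive} if $\inf_k\delta(\pi(k))>0$. The chains that have a uniformly positive absolute probability sequence form \emph{Class $\pstar$}.
\end{definition}

For $(\R^n_+,\allone)$ these are the notions used in~\cite{PFT}. We need three elementary facts.
\begin{enumerate}[label=(F\arabic*)]
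\item Stochastic matrices have norm $1$. Hence, changing the factors of a product of stochastic matrices changes it by at most the sum of the individual changes. Also, the distance between two absolute probability sequences is non-decreasing in $k$.
\item If $A$ is $\gamma$-aperiodic, then $\delta(A^T\pi)\ge\gamma\delta(\pi)$. For a strongly aperiodic chain, uniform positivity therefore follows from $\liminf_k\delta(\pi(k))>0$.
\item Given times $k_t\to\infty$ and states $\sigma_t$, there is a subsequence of $t$ along which $A(k_t:k)^T\sigma_t$ converges for every $k$, and the limits form an absolute probability sequence. This is Kolmogorov's compactness argument~\cite{Kol}.
\end{enumerate}

We next recall the results for the orthant. A chain of row-stochastic matrices is \emph{approximately reciprocal} if there are $p_0,\beta\in(0,\infty)$ such that
\begin{equation}\label{eq:AR}
p_0\sum_{k=k_0}^{k_1-1}\ \sum_{i\in S,\,j\notin S}a_{ij}(k)\le\sum_{k=k_0}^{k_1-1}\ \sum_{i\notin S,\,j\in S}a_{ij}(k)+\beta
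\end{equation}
for all index sets $S$ and all $k_0<k_1$. Its \emph{infinite flow graph} joins $i\ne j$ when $\sum_k(a_{ij}(k)+a_{ji}(k))=\infty$.

\begin{known}
Consider a strongly aperiodic chain on $(\R^n_+,\allone)$.
\begin{enumerate}[(i)]
\item It is in $\pstar$ if and only if it is approximately reciprocal \cite[Theorem 1]{PFT}.
\item If it is approximately reciprocal, then its absolute probability sequence is unique if and only if its infinite flow graph is connected \cite[Theorem 2]{PFT}.
\item If it is in $\pstar$, then $\lim_kA(k:k_0)$ exists for every $k_0$ \cite[Theorem 4]{TN}.
\end{enumerate}
\end{known}

The next two definitions describe these criteria without coordinates.

\begin{definition}[\textbf{Flow Condition}]
Two chains are \emph{flow-equivalent} if
\begin{equation}\label{eq:disc}
\sup_{k_0<k_1}\Big\|\sum_{k=k_0}^{k_1-1}\big(A(k)-B(k)\big)\Big\|<\infty.
\end{equation}
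A \emph{flow condition} is a property of strongly aperiodic chains that holds for both or for neither of any two flow-equivalent strongly aperiodic chains.
\end{definition}

Approximate reciprocity is a flow condition, because $\beta$ absorbs the difference in~\eqref{eq:disc}. So is connectivity of the infinite flow graph. On any cone, take a family of functions with a common Lipschitz constant, and require their values at the interval sums of the chain to have a common upper bound. This is again a flow condition, and it remains one if we quantify over parameters such as $p_0$.

\begin{definition}[\textbf{Infinite Flow}]\label{def:flow}
A chain has \emph{infinite flow} if $\sum_k\|A(k)x-x\|=\infty$ for every $x\notin\R u$.
\end{definition}

\begin{remark}\label{rem:flow}
For an approximately reciprocal chain on the orthant, infinite flow is equivalent to connectivity of the infinite flow graph. If the graph is disconnected, the indicator of a component gives a finite sum. Conversely, suppose it is connected, let $x\notin\R\allone$, and let $S$ be the set of indices at which $x$ is largest. By~\eqref{eq:AR}, the weights $a_{ij}(k)$ with $i\in S$ and $j\notin S$ have an infinite sum. Hence so do the numbers $\sum_{i\in S}(x-A(k)x)_i$.
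\end{remark}

\section{Main Results}\label{sec:main}

We work in discrete time first and then embed the examples in continuous time.

\subsection{Discrete Time}

We begin with a substitute for a partition of the index set.

\begin{definition}[\textbf{Cuts and Loss}]\label{def:cut}
A \emph{cut} is a triple $z=(p,q,f)$ with $p,q\in\Delta$ and $f,u-f\in K$ such that
\[
p^Tf=1,\qquad q^Tf=0,\qquad \tfrac12(p+q)\in\ri\Delta.
\]
The \emph{loss} from $z$ to a cut $z'=(p',q',f')$ is $\ell(z,z'):=(1-p^Tf')+q^Tf'\ge0$.
\end{definition}

Geometrically, $[p,q]$ is a chord that passes through $\ri\Delta$ and joins two parallel supporting hyperplanes. On the orthant, $f$ is the indicator of a set $S$, and $p$ and $q$ have supports $S$ and its complement.

With a cut $z$ and a given $\gamma\in(0,1)$ we associate the matrices
\[
F_z:=\begin{bmatrix}f&u-f\end{bmatrix},\qquad
G_z:=\begin{bmatrix}p^T\\ q^T\end{bmatrix},\qquad
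P_z:=F_zG_z,\qquad L_z:=\gamma I+(1-\gamma)P_z.
\]
When $\R^2$ carries the maximum norm, $F_z$ and $G_z$ have norm $1$. The product $G_zF_{z'}$ is a $2\times2$ row-stochastic matrix whose off-diagonal entries sum to $\ell(z,z')$. In particular $G_zF_z=I_2$, so $P_z$ is an idempotent stochastic matrix, and $L_z$ is $\gamma$-aperiodic.

\begin{definition}[\textbf{Linked Cuts}]
Let $Z$ be a compact set of cuts. Two cuts $z,z'$ are \emph{linked in $Z$} if for every $\eta>0$ there are cuts $z=z_0,z_1,\dots,z_m=z'$ in $Z$ with
\[
\sum_{j=1}^m\big(\ell(z_{j-1},z_j)+\ell(z_j,z_{j-1})\big)\le\eta.
\]
\end{definition}

The following proposition is the only place where the shape of the cone enters.

\begin{proposition}[\textbf{Linked Cuts with Positive Loss}]\label{prop:geo}
If $\Delta$ is not a simplex, then there are a compact set $Z$ of cuts and two cuts $z,z'$ that are linked in $Z$ and satisfy $0<\ell(z,z')<1$.
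\end{proposition}

We prove it in Appendix~\ref{app:geo}. The simplest instance is the following.

\begin{example}
Let $K=\{x\in\R^3:x_1\ge|x_2|+|x_3|\}$ and $u=(1,0,0)$, so that $\Delta=\{1\}\times[-1,1]^2$. Put
\begin{align*}
z_0&=\big((1,1,0),\,(1,-1,0),\,\tfrac12(1,1,0)\big),\\
z_1&=\big((1,1,1),\,(1,-1,-1),\,\tfrac12(1,1,0)\big),\\
z_2&=\big((1,1,1),\,(1,-1,-1),\,\tfrac14(2,1,1)\big).
\end{align*}
Consecutive cuts have zero loss in both directions, yet $\ell(z_0,z_2)=\frac12$.
\end{example}

For a compact set $Z$ of cuts, let $\kappa:=\min_{(p,q,f)\in Z}\delta(p+q)\in(0,1]$. Then
\begin{equation}\label{eq:chord}
\delta(sp+(1-s)q)\ge\kappa\min\{s,1-s\}\qquad\text{for }(p,q,f)\in Z,\ s\in[0,1].
\end{equation}
We now turn a link into a finite sequence of matrices.

\begin{lemma}\label{lem:transport}
Let $z,z'$ be linked in $Z$, and let $\eta>0$. There are matrices $W_1=L_z,W_2,\dots,W_M=L_{z'}$, all of the form $L_w$ with $w\in Z$, such that
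\begin{enumerate}[(i)]
\item $\|W_M\cdots W_1-F_{z'}G_z\|\le\eta$, and
\item $\delta\big((W_M\cdots W_i)^T\pi\big)\ge\kappa\delta(\pi)-\eta$ for all $\pi\in\Delta$ and $1\le i\le M$.
\end{enumerate}
We call this sequence an \emph{$\eta$-transport} from $z$ to $z'$.
\end{lemma}

\begin{proof}
Choose $z_0,\dots,z_m$ with total loss at most $\eta/4$, and then $N\ge1$ with $2(m+1)\gamma^N\le\eta/2$. Take $N$ copies of $L_{z_0}$, then $N$ copies of $L_{z_1}$, and so on. Let $Y_j:=L_{z_m}^N\cdots L_{z_j}^N$ and $Y_{m+1}:=I$. Since $L_w^i=\gamma^iI+(1-\gamma^i)P_w$, for $j\le m$ the matrix $Y_j$ is within $\eta/2$ of
\[
P_{z_m}\cdots P_{z_j}=F_{z'}\,(G_{z_m}F_{z_{m-1}})\cdots(G_{z_{j+1}}F_{z_j})\,G_{z_j}.
\]
As $\|G_wF_{w'}-I_2\|\le2\ell(w,w')$, we get $\|Y_j-F_{z'}G_{z_j}\|\le\eta$. The case $j=0$ is (i).

The vectors $f'$ and $u-f'$ lie in $K$ and have norm $1$, so both entries of $\pi^TF_{z'}$ are at least $\delta(\pi)$. By~\eqref{eq:chord}, $\delta(Y_j^T\pi)\ge\kappa\delta(\pi)-\eta$ for $j\le m$, and this is trivial for $j=m+1$. Every product in (ii) has the form $Y_{j+1}L_{z_j}^i$ with $i\le N$, and is thus a convex combination of $Y_{j+1}$ and $Y_j$. Concavity of $\delta$ gives (ii).
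\end{proof}

Our chains consist of consecutive \emph{rounds}, each of which nearly acts as a $2\times2$ matrix. The next lemma describes their absolute probability sequences.

\begin{lemma}\label{lem:rounds}
Consider a chain, times $0=k_1<k_2<\cdots$, cuts $w_r=(p_r,q_r,f_r)$, and row-stochastic matrices
$H_r=\left[\begin{smallmatrix}1-a_r&a_r\\ b_r&1-b_r\end{smallmatrix}\right]$. Suppose that
\[
\tau_r:=\sum_{j\ge r}\big\|A(k_{j+1}:k_j)-F_{w_{j+1}}H_jG_{w_j}\big\|<\infty .
\]
\begin{enumerate}[(i)]
\item Assume that $0<a_r+b_r\le1$, that $\sum_r(a_r+b_r)=\infty$, and that all the ratios $b_r/(a_r+b_r)$ lie in a closed interval $J\subset[0,1]$. Then the absolute probability sequence is unique, and $\pi(k_r)$ is within $\tau_r$ of $\{sp_r+(1-s)q_r:s\in J\}$.
\item Assume that $H_r=I_2$ for all $r$. Then for each $s\in[0,1]$ there is an absolute probability sequence with $\pi(k_r)$ within $\tau_r$ of $sp_r+(1-s)q_r$ for all $r$. Different values of $s$ give different sequences.
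\end{enumerate}
\end{lemma}

\begin{proof}
By (F1) and $G_wF_w=I_2$,
\begin{equation}\label{eq:rounds}
\big\|A(k_t:k_r)-F_{w_t}H_{t-1}\cdots H_rG_{w_r}\big\|\le\tau_r\qquad\text{for }t>r.
\end{equation}

(i) Let $\pi(\cdot)$ be an absolute probability sequence. By~\eqref{eq:rounds}, $\pi(k_r)^T$ is within $\tau_r$ of $(s,1-s)H_{t-1}\cdots H_rG_{w_r}$, where $s=\pi(k_t)^Tf_t$. Multiplication by $H_j$ replaces $s$ with $(1-a_j-b_j)s+b_j$. This map has its fixed point in $J$. It therefore multiplies both the distance to $J$ and the distance between two values of $s$ by at most $1-a_j-b_j$. Letting $t\to\infty$ gives the stated location of $\pi(k_r)$. It also shows that two absolute probability sequences differ by at most $2\tau_r$ at time $k_r$. Since $\tau_r\to0$, they coincide by (F1).

(ii) Apply (F3) with $\sigma_t=sp_t+(1-s)q_t$ and use~\eqref{eq:rounds}. The resulting sequence satisfies $\pi(k_r)^Tf_r\to s$.
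\end{proof}

The pairs of chains that we construct are much closer than flow-equivalence requires.

\begin{definition}[\textbf{Twins}]
Two chains are \emph{$\varepsilon$-twins} if one is obtained from the other by exchanging disjoint pairs of terms, the supremum in~\eqref{eq:disc} is at most $\varepsilon$, and the series $\sum_{k\ge0}(A(k)-B(k))$ converges to zero.
\end{definition}

\begin{theorem}[\textbf{Failure of the Positivity Assertion}]\label{thm:pos}
Let $K$ be non-simplicial, $\gamma\in(0,1)$ and $\varepsilon>0$. There are $\gamma$-aperiodic $\varepsilon$-twins $\{A(k)\}$ and $\{B(k)\}$, each with a unique absolute probability sequence, such that $\{A(k)\}\in\pstar$ and $\{B(k)\}\notin\pstar$.
\end{theorem}

\begin{proof}
Take $Z$, $z=(p,q,f)$ and $z'=(p',q',f')$ from Proposition~\ref{prop:geo}, and write
\[
G_{z'}P_zF_{z'}=(G_{z'}F_z)(G_zF_{z'})=\begin{bmatrix}1-a&a\\ b&1-b\end{bmatrix}.
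\]
We have $\det(G_zF_{z'})=1-\ell(z,z')\in(0,1)$ and $|\det(G_{z'}F_z)|\le1$, so $a+b>0$. Replacing every cut $(p,q,f)$ by $(q,p,u-f)$ preserves losses and exchanges $a$ and $b$. We may thus assume that $a>0$. Note that $f\ne f'$, since $\ell(z,z')>0$. For $r\ge1$, put
\[
\theta_r:=\frac1r\min\Big\{\frac13,\,1-\gamma,\,\frac\varepsilon4\Big\},\qquad \eta_r:=2^{-r-3}\|f-f'\|,
\]
\[
R_r:=(1-\theta_r)I+\theta_rP_z,\qquad D_r:=(1-\theta_r)I+\theta_r\,up^T.
\]
The matrices $R_r$ and $D_r$ are $\gamma$-aperiodic. Let $\mathcal U_r$ be an $\eta_r$-transport from $z$ to $z'$, and let $\mathcal V_r$ be one from $z'$ to $z$. Round $r$ of each chain starts at a time $k_r$ and consists of the following terms, listed in order of increasing time:
\begin{equation}\label{eq:table}
\begin{array}{lccccc}
\{A(k)\}:\quad& I,& D_r,&\mathcal U_r,&R_r,&\mathcal V_r,\\[2pt]
\{B(k)\}:\quad& R_r,& D_r,&\mathcal U_r,&I,&\mathcal V_r.
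\end{array}
\end{equation}
During round $r$, the partial sums of $A(k)-B(k)$ equal $0$ or $\theta_r(I-P_z)$. They tend to zero, and any two of them differ by at most $2\theta_1\le\varepsilon$. The chains are therefore $\varepsilon$-twins.

Direct computation gives
\[
G_zR_r=G_z,\qquad G_zD_r=\begin{bmatrix}1&0\\ \theta_r&1-\theta_r\end{bmatrix}G_z,\qquad
G_{z'}R_rF_{z'}=\begin{bmatrix}1-a\theta_r&a\theta_r\\ b\theta_r&1-b\theta_r\end{bmatrix}.
\]
By Lemma~\ref{lem:transport}(i), the products over round $r$ are within $2\eta_r$ of $F_z(G_{z'}R_rF_{z'})G_zD_r$ and of $F_zG_zD_rR_r$, respectively. Hence Lemma~\ref{lem:rounds} applies to both chains, with $w_r=z$ and $\tau_r\le2\sum_{j\ge r}\eta_j$.

For $\{B(k)\}$ we have $a_r=0$ and $b_r=\theta_r$, so we may take $J=\{1\}$. The absolute probability sequence is unique, and $\pi(k_r)\to p$. Since $\delta(p)\le p^T(u-f)=0$, this chain is not in $\pstar$.

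For $\{A(k)\}$ we have
\[
a_r=a\theta_r(1-\theta_r)\in[a\theta_r/2,\ \theta_r],\qquad b_r=b\theta_r+(1-b\theta_r)\theta_r\in[\theta_r,\ 2\theta_r],
\]
so we may take $J=[1/2,\,4/(4+a)]\subset(0,1)$. The absolute probability sequence is unique, and $\liminf_r\delta(\pi(k_r))>0$ by~\eqref{eq:chord}. A round consists of two transports and three single matrices, so Lemma~\ref{lem:transport}(ii) and (F2) give
\begin{equation}\label{eq:inside}
\delta(\pi(k))\ge\gamma^3\kappa^2\,\delta(\pi(k_{r+1}))-2\eta_r\qquad\text{for }k_r\le k\le k_{r+1}.
\end{equation}
By (F2), this chain is in $\pstar$.
\end{proof}

Removing the drift $D_r$ from this construction settles uniqueness and convergence.

\begin{theorem}[\textbf{Failure of the Uniqueness and Convergence Assertions}]\label{thm:uniq}
Let $K$ be non-simplicial, $\gamma\in(0,1)$ and $\varepsilon>0$. There are $\gamma$-aperiodic $\varepsilon$-twins $\{A(k)\}$ and $\{B(k)\}$, both with infinite flow, such that
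\begin{enumerate}[(i)]
\item $\{A(k)\}$ has a unique absolute probability sequence,
\item $\{B(k)\}$ has infinitely many uniformly positive absolute probability sequences, and
\item $\lim_kB(k:k_0)$ does not exist for any $k_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Use~\eqref{eq:table} with $I$ in place of $D_r$. The chains are still $\varepsilon$-twins. For $\{A(k)\}$ we now have $a_r=a\theta_r$ and $b_r=b\theta_r$, so Lemma~\ref{lem:rounds}(i) gives (i). For $\{B(k)\}$ we have $H_r=I_2$. Lemma~\ref{lem:rounds}(ii) provides an absolute probability sequence for each $s\in(0,1)$, and it is uniformly positive by~\eqref{eq:chord} and~\eqref{eq:inside}. This proves (ii).

Let $x(k):=B(k:0)f$ and $c:=\|f-f'\|$, so that $\tau_1\le c/4$. By~\eqref{eq:rounds}, $x(k_r)$ is within $c/4$ of $P_zf=f$. Since $R_rf=f$, the value of $x$ just after $\mathcal U_r$ is within $c/4+\eta_r\le c/2$ of $F_{z'}G_zf=f'$. Thus $x(k)$ does not converge. The identity $B(k:0)=B(k:k_0)B(k_0:0)$ now gives (iii).

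Finally, both chains contain $L_z$ and $L_{z'}$ infinitely often. If the sum in Definition~\ref{def:flow} is finite, then $P_zx=x=P_{z'}x$, so $x\in\operatorname{span}\{f,u\}\cap\operatorname{span}\{f',u\}$. If $x\notin\R u$, it follows that $f'=\alpha f+\alpha'u$ for some scalars $\alpha,\alpha'$. Both $\pi^Tf$ and $\pi^Tf'$ have range $[0,1]$ on $\Delta$, so $\alpha=\pm1$. However, $\alpha=(p-q)^Tf'=1-\ell(z,z')\in(0,1)$. Hence both chains have infinite flow.
\end{proof}

\begin{remark}\label{rem:open}
The chain $\{A(k)\}$ of Theorem~\ref{thm:uniq} is also in $\pstar$ when $b>0$, by Lemma~\ref{lem:rounds}(i) and~\eqref{eq:inside}. We do not claim that $a$ and $b$ can both be made positive on every non-simplicial cone, and nothing below requires it.
\end{remark}

We can now state the characterization.

\begin{theorem}[\textbf{Cones with a Time-Varying Perron-Frobenius Theorem}]\label{thm:char}
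Let $K\subset\R^n$ be a proper cone with interior point $u$. The following are equivalent, where all chains are understood to be strongly aperiodic.
\begin{enumerate}[(a)]
\item $K$ is simplicial.
\item Some flow condition is necessary and sufficient for membership in $\pstar$.
\item There are flow conditions $\mathcal R$ and $\mathcal C$ such that every chain in $\pstar$ satisfies $\mathcal R$, and a chain satisfying $\mathcal R$ has a unique absolute probability sequence if and only if it satisfies $\mathcal C$.
\item Every chain in $\pstar$ with infinite flow has a unique absolute probability sequence.
\item For every chain in $\pstar$ and every $k_0$, the limit $\lim_kA(k:k_0)$ exists.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (a), we may assume that $(K,u)=(\R^n_+,\allone)$. Let $\mathcal R$ be approximate reciprocity and let $\mathcal C$ be connectivity of the infinite flow graph. Then (b)--(e) follow from Theorem~A and Remark~\ref{rem:flow}.

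Suppose that (a) fails. Theorem~\ref{thm:pos} refutes (b), and the chain $\{B(k)\}$ of Theorem~\ref{thm:uniq} refutes (d) and (e). If (c) held, that chain would satisfy $\mathcal R$, and so would its twin. The twins would also agree on $\mathcal C$, and hence on uniqueness, contrary to Theorem~\ref{thm:uniq}.
\end{proof}

In our examples, the series $\sum_k(A(k)-B(k))$ converges. It cannot be made to converge absolutely, as the standard $\ell_1$-approximation argument (compare~\cite{TN}) shows.

\begin{proposition}\label{prop:l1}
On any proper cone, let two strongly aperiodic chains satisfy $\sum_k\|A(k)-B(k)\|<\infty$. If one is in $\pstar$, so is the other. If one has a unique absolute probability sequence, so does the other.
\end{proposition}

\begin{proof}
Let $\pi(\cdot)$ be an absolute probability sequence of $\{A(k)\}$. Apply (F3) to $\{B(k)\}$ with $k_t=t$ and $\sigma_t=\pi(t)$. By (F1), the resulting sequence satisfies $\|\pi'(k)-\pi(k)\|\le\sum_{j\ge k}\|A(j)-B(j)\|\to0$. Uniform positivity passes to $\pi'(\cdot)$ by (F2). Distinct sequences for $\{A(k)\}$ eventually stay a fixed distance apart by (F1), so they yield distinct sequences for $\{B(k)\}$. The roles of the chains are symmetric.
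\end{proof}

\subsection{Interpreting the Main Results}

\begin{enumerate}
\item \textit{Networks:} On the orthant, the loss between cuts with different sets $S$ is bounded below on every compact set of cuts. Linked cuts therefore describe the same partition of the agents, and the conclusion of Proposition~\ref{prop:geo} is false. On every non-simplicial cone, some cut can be moved by a fixed amount at arbitrarily small cost.
\item \textit{Timing:} The matrix $R_r$ moves no mass across $z$, but it does move mass across $z'$. Its effect depends on where the transports have carried the cut at the moment it is applied. The slack $\beta$ in~\eqref{eq:AR} permits a bounded amount of interaction to be postponed, so a condition with slack cannot record that moment.
\end{enumerate}

\subsection{Continuous Time}

We consider $\dot x(t)=\Lambda(t)x(t)$, where $\Lambda$ is bounded and piecewise constant and all the state-transition matrices $\Phi(t,\tau)$, $t\ge\tau\ge0$, are stochastic. We call such a $\Lambda$ a \emph{continuous-time chain}. An absolute probability sequence is now a family of states with $\pi(t)^T\Phi(t,\tau)=\pi(\tau)^T$, and it is uniformly positive if $\inf_t\delta(\pi(t))>0$. The following result limits the continuous-time Theorems~3 and~4 of~\cite{PFT} in the same way.

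\begin{theorem}[\textbf{Continuous-Time Version of Theorems~\ref{thm:pos} and~\ref{thm:uniq}}]\label{thm:ct}
Let $K$ be non-simplicial and $\varepsilon>0$. There are two pairs $(\Lambda_A,\Lambda_B)$ of continuous-time chains, each satisfying $\|\int_\tau^t(\Lambda_A-\Lambda_B)\|\le\varepsilon$ for all $\tau\le t$, with the following properties.
\begin{enumerate}[(i)]
\item In the first pair, each chain has a unique absolute probability sequence, and exactly one of the two sequences is uniformly positive.
\item In the second pair, $\Lambda_A$ has a unique absolute probability sequence, $\Lambda_B$ has infinitely many uniformly positive ones, and $\Phi_B(t,0)$ has no limit.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the chains of Theorems~\ref{thm:pos} and~\ref{thm:uniq} with $\gamma=\frac12$. Each term equals $(1-\alpha)I+\alpha P$ for an idempotent stochastic $P$ and some $\alpha\in[0,\frac12]$. If this is the $k$-th term, set $\Lambda(t):=-\ln(1-\alpha)\,(P-I)$ on $[k,k+1)$. Then $\Phi(k+1,k)$ is the $k$-th term, and $\Phi(t,\tau)$ is $\frac12$-aperiodic for $k\le\tau\le t\le k+1$. Restriction to integer times is therefore a bijection between the absolute probability sequences in continuous and in discrete time. By (F2), it preserves uniform positivity in both directions.

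During round $r$, the integral $\int_0^t(\Lambda_A-\Lambda_B)$ equals $c\,(I-P_z)$ for some $c$ with $0\le c\le-\ln(1-\theta_r)\le2\theta_1$. Every integral over an interval thus has norm at most $4\theta_1\le\varepsilon$.
\end{proof}

\section{Applications}\label{sec:app}

Theorem~\ref{thm:char} does not say which implication fails for a given version of approximate reciprocity. We answer this for the natural version for quantum channels.

Let $K$ be the cone of positive semidefinite $d\times d$ Hermitian matrices, where $d\ge2$, with the trace inner product and $u=I$. States are density matrices, and $\delta$ is the smallest eigenvalue. We describe a chain by the adjoint maps $T_k:=A(k)^T$, which are positive and trace-preserving. Such a map is a \emph{channel} if it is completely positive, and it is \emph{unital} if $T_k(I)=I$. For an orthogonal projection $Q$, let $Q^\perp:=I-Q$ and define the flow out of $Q$ by
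\[
\phi_k(Q):=\tr\big(Q^\perp T_k(Q)\big).
\]

\begin{definition}[\textbf{Reciprocity across Projections}]
A chain is \emph{$(p_0,\beta)$-reciprocal} if
\[
p_0\sum_{k=k_0}^{k_1-1}\phi_k(Q)\le\sum_{k=k_0}^{k_1-1}\phi_k(Q^\perp)+\beta
\]
for all orthogonal projections $Q$ and all $k_0<k_1$.
\end{definition}

For a classical chain acting on diagonal matrices, the inequalities for diagonal $Q$ are exactly~\eqref{eq:AR}. The case $\beta=0$ is instantaneous reciprocity.

\subsection{Quantum Channels with Instantaneous Reciprocity}

The positivity theorem of~\cite{TN} survives on this cone. Our proof compares spectra with a geometric sequence, an idea taken from the geometric weights of~\cite{HT}.

\begin{theorem}[\textbf{Zero Slack Suffices}]\label{thm:qpos}
Let $\gamma\in(0,1)$, $p_0\in(0,1]$ and $\lambda:=6/(\gamma p_0)$. Every $\gamma$-aperiodic, $(p_0,0)$-reciprocal chain on the positive semidefinite cone has an absolute probability sequence with
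\[
\delta(\pi(k))\ge(1+\lambda+\dots+\lambda^{d-1})^{-1}\qquad\text{for all }k.
\]
\end{theorem}

\begin{proof}
Let $g_j:=\lambda^{j-1}/(1+\dots+\lambda^{d-1})$ and $\mu_j:=g_1+\dots+g_j$. Let $\mathcal M$ be the set of states $\rho$ with $\tr(Q\rho)\ge\mu_j$ for every $1\le j<d$ and every projection $Q$ of rank $j$. By Ky Fan's principle, these are the states whose spectrum is majorized by $g$. By Rado's theorem, $\mathcal M$ is therefore the convex hull of the states with spectrum $g$ (see~\cite{MOA} for both results). In view of (F3), it suffices to prove that $T_k(\rho)\in\mathcal M$ whenever $\rho$ has spectrum $g$.

Fix $Q$ of rank $j$, and let $\Pi$ be the spectral projection of $\rho$ for $g_1,\dots,g_j$. Put $\sigma:=\tr(Q\Pi^\perp)=\tr(Q^\perp\Pi)$. For every $0\preceq X\preceq I$, computing in an eigenbasis of $\rho$ gives
\begin{equation}\label{eq:q1}
\tr(X\rho)-\mu_j\ge g_j\big[\lambda\tr(X\Pi^\perp)-\tr((I-X)\Pi)\big].
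\end{equation}
For $X=Q$, the right-hand side is $g_j(\lambda-1)\sigma$.

Now write $A(k)=\gamma\,\mathrm{id}+(1-\gamma)\tilde A$ with $\tilde A$ stochastic, and take $X:=\tilde A(Q)$. Reciprocity at time $k$ reads $p_0\tr((I-X)Q)\le\tr(XQ^\perp)$. For $0\preceq Y\preceq I$ and projections $Q_1,Q_2$, the triangle inequality in the Hilbert-Schmidt norm, applied to $Y^{1/2}Q_1=Y^{1/2}Q_2Q_1+Y^{1/2}Q_2^\perp Q_1$, yields
\[
\tr(YQ_1)\le2\tr(YQ_2)+2\tr(Q_2^\perp Q_1).
\]
Using this twice, we obtain
\[
\tr((I-X)\Pi)\le2\tr((I-X)Q)+2\sigma\le\frac2{p_0}\tr(XQ^\perp)+2\sigma\le\frac4{p_0}\tr(X\Pi^\perp)+\frac{6\sigma}{p_0}.
\]
Since $\lambda\ge4/p_0$ and $6/p_0=\gamma\lambda$, inequality~\eqref{eq:q1} gives $\tr(X\rho)-\mu_j\ge-g_j\gamma\lambda\sigma$. As $\tr(QT_k(\rho))=\gamma\tr(Q\rho)+(1-\gamma)\tr(X\rho)$, we conclude that
\[
\tr(QT_k(\rho))-\mu_j\ge g_j\sigma\big[\gamma(\lambda-1)-(1-\gamma)\gamma\lambda\big]=g_j\sigma\gamma(\gamma\lambda-1)\ge0.\qedhere
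\]
\end{proof}

\subsection{Quantum Channels with Approximate Reciprocity}

No positive slack can be allowed in Theorem~\ref{thm:qpos}, even when $p_0=1$.

\begin{theorem}[\textbf{Counterexamples among Channels}]\label{thm:qneg}
Let $d\ge2$, $\gamma\in(0,1)$ and $\beta>0$. Each of the following is realized by a $\gamma$-aperiodic chain of channels.
\begin{enumerate}[(i)]
\item The chain is $(1,\beta)$-reciprocal but is not in $\pstar$.
\item The chain is $(1,0)$-reciprocal and $\sum_k\phi_k(Q)=\infty$ for every projection $Q\ne0,I$, but its absolute probability sequence is not unique.
\item The chain is in $\pstar$ but is not $(p_0,\beta')$-reciprocal for any $p_0>0$ and $\beta'<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
A unit vector $\psi\in\mathbb C^d$ defines the cut $z_\psi:=\big(\psi\psi^*,\,(I-\psi\psi^*)/(d-1),\,\psi\psi^*\big)$. The adjoint of $P_{z_\psi}$ is a two-outcome measurement followed by a state preparation, and it fixes $I$. Hence the adjoint of $L_{z_\psi}$ is a unital channel. Moreover,
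\[
\ell(z_\psi,z_\chi)=\tfrac d{d-1}\big(1-|\psi^*\chi|^2\big).
\]
Dividing a great-circle arc into $m$ equal steps gives a total loss of $O(1/m)$. So any two of these cuts are linked in the compact set of all $z_\psi$. Trace preservation also gives
\begin{equation}\label{eq:imbalance}
\phi_k(Q)-\phi_k(Q^\perp)=\tr\big(Q(I-T_k(I))\big).
\end{equation}

(i) Let $\psi_r$ run cyclically through the standard basis $e_1,\dots,e_d$, put $w_r:=z_{\psi_r}$, and let $\theta:=\min\{1-\gamma,\beta/d^2\}$. Round $r$ consists of the channel $\rho\mapsto(1-\theta)\rho+\theta\tr(\rho)\psi_r\psi_r^*$ and then a $2^{-r}$-transport from $w_r$ to $w_{r+1}$. Only the first term of the round is non-unital, and it has $I-T_k(I)=\theta(I-d\psi_r\psi_r^*)$. Any $d$ consecutive matrices of this form sum to zero, and each contributes at most $\theta d$ to~\eqref{eq:imbalance}. The chain is thus $(1,\beta)$-reciprocal. Lemma~\ref{lem:rounds}(i) applies with $a_r=0$, $b_r=\theta$ and $J=\{1\}$. It shows that $\pi(k_r)-\psi_r\psi_r^*\to0$, so $\delta(\pi(k_r))\to0$.

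(ii) Use only the transports, and let $\psi_r$ run cyclically through $e_1,\dots,e_d$ and $\allone/\sqrt d$. The chain is $(1,0)$-reciprocal by~\eqref{eq:imbalance}, and Lemma~\ref{lem:rounds}(ii) gives non-uniqueness. A term $L_{z_\psi}$ contributes at least $(1-\gamma)t(1-t)$ to $\sum_k\phi_k(Q)$, where $t=\psi^*Q\psi$. If $t\in\{0,1\}$ for all the basis vectors, then $Q$ is diagonal, and in that case $0<t<1$ for $\psi=\allone/\sqrt d$. Hence the sum diverges for every $Q\ne0,I$.

(iii) Choose a Hermitian $H$ such that $e^{i(1-\gamma)H}$ permutes the standard basis cyclically, and put
\[
S_m(\rho):=\gamma\rho+(1-\gamma)e^{iH/m}\rho\,e^{-iH/m}.
\]
This unital channel equals $\mathrm{id}+\frac{i(1-\gamma)}{m}[H,\cdot\,]+O(m^{-2})$. Thus $S_m^m$ is within $O(1/m)$ of conjugation by the cyclic permutation. The flow of $S_m$ out of a projection $Q$ is $(1-\gamma)\|Q^\perp e^{iH/m}Q\|_{\mathrm{HS}}^2=O(m^{-2})$.

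Let $Q:=e_1e_1^*$. Round $r$ consists of the reset $\rho\mapsto\gamma\rho+(1-\gamma)\tr(\rho)Q$ and $2^r$ copies of $S_{2^r}$. A reset has $\phi_k(Q)=0$ and $\phi_k(Q^\perp)=(1-\gamma)(d-1)$. Hence $\sum_k\phi_k(Q)<\infty=\sum_k\phi_k(Q^\perp)$, and reciprocity fails for all constants. If the cyclic permutations were exact, $d$ consecutive rounds would map every state to one that dominates $(1-\gamma)\gamma^{d-1}I$. The errors tend to zero, so $\liminf_r\delta(\pi(k_r))>0$ for every absolute probability sequence. Unital channels do not decrease $\delta$, and each round contains one reset. By (F2), the chain is in $\pstar$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The static Perron-Frobenius theorem holds on every proper cone, but its extension to strongly aperiodic chains through flow conditions holds, in finite dimensions, only on simplicial cones. On any other proper cone, a rearrangement that changes all interval sums by an arbitrarily small amount can destroy uniform positivity or uniqueness. For quantum channels, reciprocity implies uniform positivity when the slack is zero and for no positive value of the slack.

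Our results exclude flow conditions that are both necessary and sufficient. They leave open which flow conditions are sufficient on a particular cone, such as a polyhedral one. We also do not know whether the twins of Theorem~\ref{thm:uniq} can always both be chosen in $\pstar$ (Remark~\ref{rem:open}), and we have not considered infinite-dimensional cones.

\appendix
\section*{Appendices}

\section{An Auxiliary Lemma}

For $X=Y$ and $x=y$, the following lemma is the classical construction of an affine diameter through a given point~\cite{Ham,Sol}.

\begin{lemma}\label{lem:touch}
Let $X,Y$ be compact convex sets in a finite-dimensional space with $W:=\lin X\cap\lin Y\ne\{0\}$, and let $x\in\ri X$ and $y\in\ri Y$. Then there are a linear functional $h$ that is non-constant on both $X$ and $Y$, a maximizer $p$ of $h$ on $X$, a minimizer $q$ of $h$ on $Y$, and $s\in(0,1)$ such that
\[
sp+(1-s)q=sx+(1-s)y.
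\]
\end{lemma}

\begin{proof}
The sets $X_0:=(X-x)\cap W$ and $Y_0:=(y-Y)\cap W$ are compact convex neighborhoods of $0$ in $W$. Let $t>0$ be maximal with $tY_0\subset X_0$. Then some $w\in tY_0$ lies on the boundary of $X_0$ in $W$. Choose a linear functional $h_0$ on $W$ with $h_0(w)=1$ and $h_0\le1$ on $X_0$, and hence also on $tY_0$.

Apply the Hahn-Banach theorem with the gauge of $X-x$ to extend $h_0$ to $\lin X$ so that it is at most $1$ on $X-x$. Likewise, extend it to $\lin Y$ so that it is at most $1$ on $t(y-Y)$. The two extensions agree on $W$, so they are restrictions of a single linear functional $h$. Then $p:=x+w$ maximizes $h$ on $X$, and $q:=y-w/t$ minimizes $h$ on $Y$. Since $h(w)=1$, the functional is non-constant on both sets. Finally, $p+tq=x+ty$, so we may take $s=1/(1+t)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:geo}}\label{app:geo}

\begin{proof}
The affine functions on a state space are the maps $\pi\mapsto\pi^Tf$, and such a map takes values in $[0,1]$ exactly when $f,u-f\in K$. We may therefore work with an arbitrary finite-dimensional compact convex set $\Delta$. An \emph{axis} is a triple $(p,q,f)$ with $p,q\in\Delta$ and $f:\Delta\to[0,1]$ affine, such that $f(p)=1$ and $f(q)=0$. A cut is an axis whose midpoint $\frac12(p+q)$ lies in $\ri\Delta$, and $\ell(z,z')=1-f'(p)+f'(q)$. The axes form a compact set, in which the cuts are relatively open. Let $|\cdot|$ be the norm on $\lin\Delta$ with unit ball $\Delta-\Delta$. We use induction on $\dim\Delta$. Sets of dimension at most $1$ are simplices, so there is nothing to prove for them.

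\medskip\noindent\textbf{Step 1: A cut whose endpoints are determined by their difference.}
Call a pair $(X,Y)$ of compact convex subsets of $\Delta$ \emph{central} if some open segment from a point of $X$ to a point of $Y$ meets $\ri\Delta$. That open segment then lies in $\ri\Delta$. The same holds for every open segment from $x\in\ri X$ to $y\in\ri Y$. Indeed, if $p,q$ are the endpoints of the first segment, then for small $\alpha>0$ we can write $x=\alpha p+(1-\alpha)x'$ and $y=\alpha q+(1-\alpha)y'$ with $x'\in X$ and $y'\in Y$.

Apply Lemma~\ref{lem:touch} with $X=Y=\Delta$ and $x=y$. Rescale and shift $h$ to obtain an affine function $f$ with range $[0,1]$ on $\Delta$. Its faces $X_1:=f^{-1}(1)$ and $Y_1:=f^{-1}(0)$ form a central pair. As long as $\lin X_i\cap\lin Y_i\ne\{0\}$, apply Lemma~\ref{lem:touch} to $(X_i,Y_i)$ to obtain a functional $h_i$. Let $X_{i+1}$ be the set of its maximizers on $X_i$, and let $Y_{i+1}$ be the set of its minimizers on $Y_i$. By the lemma and the previous paragraph, $(X_{i+1},Y_{i+1})$ is central. The dimensions decrease, so the process stops at a central pair $(X_j,Y_j)$ with $\lin X_j\cap\lin Y_j=\{0\}$.

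If $p,q\in\Delta$ and $p-q\in X_i-Y_i$, then $p\in X_i$ and $q\in Y_i$. For $i=1$, this holds because $f(p)-f(q)=1$. It passes from $i$ to $i+1$ because $h_i(p)-h_i(q)$ then equals $\max_{X_i}h_i-\min_{Y_i}h_i$.

Call $c$ \emph{admissible} if $c=p-q$ with $p\in X_j$, $q\in Y_j$ and $\frac12(p+q)\in\ri\Delta$. Admissible vectors exist, and they satisfy $|c|=1$. If also $c=p'-q'$ with $p',q'\in\Delta$, then $p-p'=q-q'\in\lin X_j\cap\lin Y_j=\{0\}$. Hence every axis whose endpoints differ by an admissible vector is a cut.

\medskip\noindent\textbf{Step 2: Suppose that some admissible $c$ has no neighborhood on which $|\cdot|$ is affine.}
The axes that are not cuts form a compact set. Their differences $p-q$ therefore form a compact set, and by Step~1 it does not contain $c$. Choose a closed ball $U\subset\lin\Delta$ about $c$, of radius at most $\frac14$, such that $v/|v|$ avoids this set for all $v\in U$. Let $Z$ consist of all axes with $p-q\in\{v/|v|:v\in U\}$. This is a compact set of cuts.

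For each $v\in U$, choose $p_v,q_v\in\Delta$ with $p_v-q_v=v/|v|$, and a linear functional $g_v\le|\cdot|$ with $g_v(v)=|v|$. Put $f_v(\pi):=g_v(\pi-q_v)$. For $\pi\in\Delta$ we have $f_v(\pi)\le1$ and $1-f_v(\pi)=g_v(p_v-\pi)\le1$. Thus $z_v:=(p_v,q_v,f_v)\in Z$. For $v,w\in U$,
\[
\ell(z_v,z_w)=1-\frac{g_w(v)}{|v|}=\frac{(g_v-g_w)(v)}{|v|}\le2(g_v-g_w)(v),
\]
and hence
\begin{equation}\label{eq:mono}
\ell(z_v,z_w)+\ell(z_w,z_v)\le2(g_w-g_v)(w-v).
\end{equation}

Since $|\cdot|$ is not affine on $U$, it is not affine on some segment $[v,w]\subset U$. Divide this segment into $m$ equal parts and sum~\eqref{eq:mono} over consecutive points. The sum telescopes to $\frac2m(g_w-g_v)(w-v)$, which tends to $0$. So $z_v$ and $z_w$ are linked in $Z$.

If $g_w(v)=|v|$, then the norm agrees with its linear minorant $g_w$ at both ends of the segment. By convexity it agrees with $g_w$ on the whole segment, which is a contradiction. Thus $\ell(z_v,z_w)>0$. Also $g_w(v)\ge|w|-|v-w|\ge\frac14$, so $\ell(z_v,z_w)<1$. This proves the proposition in the present case.

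\medskip\noindent\textbf{Step 3: Suppose that $|\cdot|$ is affine near every admissible vector.}
We show that $\Delta$ is the convex hull of $X_1\cup Y_1$. Let $g$ be the linear part of $f$, and let $c$ be admissible. Near $c$, the function $|\cdot|-g$ is affine and non-negative, and it vanishes at $c$. It therefore vanishes near $c$. So every $v$ near $c$ with $g(v)=1$ lies in $\Delta-\Delta$, and hence in $X_1-Y_1$. In other words,
\begin{equation}\label{eq:int}
\text{every admissible vector is interior to $X_1-Y_1$ within the hyperplane }\{g=1\}.
\end{equation}
If $j\ge2$, an admissible vector would maximize $h_1$ on $X_1-Y_1$. As $h_1$ is non-constant on this set, this contradicts~\eqref{eq:int}. Thus $j=1$. Writing $X:=X_1$ and $Y:=Y_1$, we obtain from~\eqref{eq:int} that
\[
\lin X\oplus\lin Y=\ker g.
\]
Consequently, $(p,q)\mapsto p-q$ is an affine bijection from $X\times Y$ onto $X-Y$. Moreover, $(s,p,q)\mapsto sp+(1-s)q$ is a homeomorphism from $(0,1)\times\aff X\times\aff Y$ onto the slab $\{0<f<1\}$ of $\aff\Delta$.

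Let $C$ be the convex hull of $X\cup Y$. Any point of $C\cap\ri\Delta$ has the form $sp+(1-s)q$ with $0<s<1$, $p\in X$ and $q\in Y$. Then $p-q$ is admissible, so~\eqref{eq:int} gives $p\in\ri X$ and $q\in\ri Y$. The point is therefore interior to $C$ within $\aff\Delta$. Hence $C\cap\ri\Delta$ is non-empty, open and closed in the connected set $\ri\Delta$. It follows that $C=\Delta$.

\medskip\noindent\textbf{Step 4: Induction in the case of Step 3.}
If $X$ and $Y$ were both simplices, then $\Delta$ would be the convex hull of $\dim X+\dim Y+2=\dim\Delta+1$ points, and hence a simplex. By symmetry, assume that $X$ is not a simplex. The inductive hypothesis applies to $X$.

Fix $y\in\ri Y$. Affine bases of $X$ and $Y$ together form an affine basis of $\Delta$. So every affine $\varphi:X\to[0,1]$ has a unique affine extension $\tilde\varphi:\Delta\to[0,1]$ that equals $1$ on $Y$. Map each cut $w=(p,q,\varphi)$ of $X$ to
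\[
\tilde w:=\big(\tfrac12(p+y),\ q,\ \tilde\varphi\big).
\]
This map is continuous. The triple $\tilde w$ is an axis of $\Delta$ with midpoint $\frac34\big(\frac13p+\frac23q\big)+\frac14y$. Since $\frac13p+\frac23q\in\ri X$, this midpoint lies in $\ri\Delta$, so $\tilde w$ is a cut. For a second cut $w'=(p',q',\varphi')$ of $X$,
\[
\ell(\tilde w,\tilde w')=\tfrac12\big(1-\varphi'(p)\big)+\varphi'(q)\in\big[\tfrac12\ell(w,w'),\ \ell(w,w')\big].
\]
The images of the compact set and of the two linked cuts obtained for $X$ therefore have the required properties for $\Delta$.
\end{proof}

\end{document}
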